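# The Regularizers for Which Soft Actor-Critic and Soft Q-Learning Agree

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a discount factor, the exact forms of soft actor-critic and soft Q-learning reach the same point under every concave regularizer. We ask which regularizers keep them together when the discount is removed. For initial policies of bounded value, they are exactly those that stay concave after some positive multiple of Shannon entropy is subtracted. Under any other regularizer, including that of sparsemax, either algorithm can end strictly below the other. For KL regularization with deterministic dynamics and nonpositive rewards, we also find the common limit when the initial value is unbounded. Finally, for every regularizer and discount factor, we determine up to a logarithmic factor the worst-case number of policy iterations needed to halve the error.

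## 1 Preliminaries

Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. A *regularizer* is a continuous concave function $\Delta$ on the distributions over $\mathcal A$, with the temperature included. We write $\mathcal H$ for Shannon entropy. The penalty $-\eta D_{\rm KL}(\cdot\|\bar\pi(\cdot|s))$ with a positive prior $\bar\pi$ is the case $\Delta=\eta\mathcal H$, after $\eta\log\bar\pi$ is added to the reward.

An MDP has a countable state space $\mathcal S$, real rewards $r(s,a)$, a discount $\gamma\in[0,1]$, and sub-probability transitions $P(\cdot|s,a)$. The missing mass ends the episode, after which all values and per-step terms are read as $0$. Put $g(s,p)=\langle p,r(s,\cdot)\rangle+\Delta(p)$. A policy $\sigma$ chooses a distribution $\sigma_t$ from the history at time $t$, and the letter $\pi$ is kept for stationary policies. We assume throughout that
$$
B:=\sup_{\sigma,s}\ \mathbb E^\sigma_s\sum_{t\ge0}\gamma^t g(s_t,\sigma_t)_+<\infty. \tag{1}
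$$
This holds if $g\le0$, or under a KL penalty if the positive rewards of an episode have bounded sum. Episodes need not end. Let $V^\sigma(s)=\mathbb E_s^\sigma\sum_t\gamma^tg(s_t,\sigma_t)$ and $V^\star=\sup_\sigma V^\sigma$.

For $Q\in\mathbb R^{\mathcal A}$ define
$$
\Phi(Q)=\max_p\,[\langle p,Q\rangle+\Delta(p)],\qquad L(p,Q)=\Phi(Q)-\langle p,Q\rangle-\Delta(p)\ge0,
$$
and call $q$ *greedy* for $Q$ if $L(q,Q)=0$. The function $\Phi$ is convex and monotone, and $\Phi(Q+b)=\Phi(Q)+b$ for constants $b$. With $Q_V=r+\gamma PV$, the Bellman operators act at each state by
$$
\mathcal T^\pi V=\langle\pi,Q_V\rangle+\Delta(\pi),\qquad \mathcal TV=\Phi(Q_V).
$$

We study both algorithms without sampling or function approximation. Soft Q-learning (SQL; Haarnoja et al., 2017) then iterates $\mathcal T$. Soft actor-critic (Haarnoja et al., 2018) becomes soft policy iteration (SPI): set $V_k=V^{\pi_k}$ and take $\pi_{k+1}$ greedy for $Q_{V_k}$. A *run* may break ties in any way. There are no ties if $\Delta$ is strictly concave.

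Except in Section 2.3, $V_0$ is bounded. Then $V^\star$ is bounded, and conditioning on the first step gives $V^\star=\mathcal TV^\star$. We write $\pi^\star$ for a policy greedy for $Q_{V^\star}$, and $M_k=\|V^\star-V_k\|_\infty$. For bounded $U$, iteration gives
$$
U\le\mathcal T^\pi U\quad\Longrightarrow\quad U(s)\le V^\pi(s)+\limsup_n\gamma^n\,\mathbb E^\pi_sU(s_n). \tag{2}
$$
Since $V_k\le\mathcal T^{\pi_{k+1}}V_k$, every $V_k$ is bounded, and $V_k\le V_{k+1}$ whenever $\gamma<1$ or $g\le0$.

For $\gamma<1$, Ma (2023) shows that SPI and SQL have the same limit under entropy regularization and observes that the argument carries over to other regularizers; see also Geist et al. (2019). There the discount makes $\mathcal T$ a contraction, so the choice of $\Delta$ is immaterial. At $\gamma=1$ and $\Delta=0$, both algorithms can fail (Strauch, 1966; Yu & Bertsekas, 2015; Bertsekas, 2017). Which regularizers make them agree with no help from a discount?

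## 2 Convergence Analysis

We first attach a modulus to each regularizer and then use it to answer this question. Afterwards we treat unbounded initial values and discounts close to one.

### 2.1 Measuring the Regularization

Let $d(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le2$ be the squared Hellinger distance. For $\delta\ge0$ define
$$
\kappa(\delta)=\inf\Big\{\frac{L(p,Q)+\delta}{d(p,q)}\ :\ q\text{ greedy for }Q,\ p\ne q\Big\},\qquad\kappa_0=\kappa(0). \tag{3}
$$
From the definition, $\kappa$ is nondecreasing, $\kappa(\delta)\ge\delta/2$, $\kappa(\delta/4)\ge\kappa(\delta)/4$, and $\kappa(\delta)\downarrow\kappa_0$ as $\delta\downarrow0$.

**Lemma 1.** *If $\Delta-c\mathcal H$ is concave with $c>0$, then $L(p,Q)\ge cD_{\rm KL}(p\|q)$ whenever $q$ is greedy for $Q$, and $\kappa_0\ge c$. Conversely, if $\kappa_0>0$, then $\Delta-\frac{\kappa_0}{3}\mathcal H$ is concave.*

Thus $\kappa_0>0$ is strong concavity relative to entropy, in the sense of Lu et al. (2018).

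Say that $f:\mathcal S\to\mathbb R$ *vanishes along* $\pi$ if $f(s_n)\to0$ almost surely under $\pi$, from every initial state.

**Lemma 2.** *(i) For distributions $p,q$, a vector $z\in[0,h]^{\mathcal A}$ and $w\in[0,h]$,*
$$
\langle q,z^2\rangle-w^2\ \ge\ 2w\big[\langle p,z\rangle-w-2h\,d(p,q)\big].
$$
*(ii) For policies $\sigma,\sigma'$ and any event $F$ of the trajectory,*
$$
\mathbb P^{\sigma'}_s(F)^2\le\mathbb P^\sigma_s(F)+4\,\mathbb E^\sigma_s\sum_td(\sigma_t,\sigma'_t).
$$
*(iii) If $f$ vanishes along $\pi'$ and $\mathbb E_s^\pi\sum_td(\pi,\pi')(s_t)<\infty$ for all $s$, then $f$ vanishes along $\pi$.*

Parts (ii) and (iii) are variants of classical facts about Hellinger distances between processes (Kakutani, 1948; Kabanov et al., 1977; Jayram, 2009). Our use of squared values in (i) follows the spirit of the total-variance argument of Azar et al. (2013).

### 2.2 Soft Policy Iteration without Discounting

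At $\gamma=1$ the difficulty is the remainder in (2). Bertsekas (2017) controls it by restricting to functions for which it disappears. When $\kappa_0>0$, the regularizer makes it disappear.

**Lemma 3.** *Let $\gamma=1$ and $\kappa_0>0$.*

*(i) $V_0$ vanishes along every $\pi_k$. This also holds without boundedness if the transitions are deterministic and every $V_k$ is finite.*

*(ii) $V^\star$ vanishes along $\pi^\star$ and along every $\pi_k$, and $\kappa_0\,\mathbb E^{\pi_k}_s\sum_td(\pi_k,\pi^\star)(s_t)\le M_k$.*

The next estimate takes the place of the contraction.

**Proposition 1.** *Let $\gamma\in[0,1]$ and $h>0$.*

*(i) If $h\le M_k$ and $2h\le\kappa\big((1-\gamma)(M_k-h)\big)$, then $M_{k+1}\le M_k-h/2$.*

*(ii) If $M_k\le h$ and $2h\le\kappa_0$, then $M_{k+1}\le M_k^2/(2h)$.*

When $\kappa_0=0$, the algorithms separate in both directions.

**Proposition 2.** *Let $\kappa_0=0$. Each of the following occurs at some state $s$, for some run with bounded $V_0$ in a deterministic MDP with $\gamma=1$ and $g\le0$.*

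*(i) For all $k$, $V_k(s)=-\frac34$, while $\mathcal T^k0(s)\ge-\frac14$ and $V^\star(s)\ge-\frac14$.*

*(ii) For all $k\ge1$, $\mathcal T^kV_0(s)\le-1$, while $V_k(s)\ge-\frac12$.*

These statements give the main result.

**Theorem 1.** *The following are equivalent. In (b)–(d), convergence is pointwise and is required for every MDP with $\gamma=1$ and every run with bounded $V_0$.*

*(a) $\Delta-c\mathcal H$ is concave for some $c>0$.*

*(b) SPI converges to $V^\star$.*

*(c) SPI has the same limit as SQL started from $0$.*

*(d) SPI has the same limit as SQL started from $V_0$.*

*Under (a), for every $\gamma\in[0,1]$ and $0<\epsilon\le c/2$,*
$$
M_k\le\epsilon\qquad\text{whenever}\qquad k\ge 4M_0/c+\log_2\log_2(c/\epsilon). \tag{4}
$$

*Proof.* If (a) fails, then $\kappa_0=0$ by Lemma 1. Proposition 2(i) refutes (b) and (c), and Proposition 2(ii) refutes (d).

Assume (a), so that $\kappa_0\ge c$, and use Proposition 1 with $h=c/2$. The error falls by at least $c/4$ per iteration until it is at most $c/2$, which takes at most $4M_0/c$ iterations. From then on $M_{k+1}/c\le(M_k/c)^2$. This proves (4) and (b).

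Now let $\gamma=1$ and $F=\{V_0(s_n)\not\to0\}$. Lemmas 2(ii) and 3 give
$$
\mathbb P_s^{\pi^\star}(F)^2\le\mathbb P_s^{\pi_k}(F)+4M_k/c=4M_k/c\longrightarrow0 .
$$
So $V_0$ vanishes along $\pi^\star$, as does $V^\star$. For either $V=0$ or $V=V_0$, the bounded function $f=V-V^\star$ therefore vanishes along $\pi^\star$.

For any bounded $f$,
$$
\mathcal T(V^\star+f)-V^\star=\max_p\,[\langle p,Pf\rangle-L(p,Q_{V^\star})].
$$
Choosing $p=\pi^\star$ bounds this below by $\langle\pi^\star,Pf\rangle$. Lemma 1 and the Gibbs variational formula bound it above by $c\log\langle\pi^\star,e^{Pf/c}\rangle$. Jensen's inequality and induction yield
$$
\mathbb E_s^{\pi^\star}f(s_k)\ \le\ \mathcal T^kV(s)-V^\star(s)\ \le\ c\log\mathbb E_s^{\pi^\star}e^{f(s_k)/c}.
$$
Both ends tend to $0$ by bounded convergence, which proves (c) and (d). ∎

Shannon entropy is thus, up to scale, the weakest regularizer that can replace the discount. Among the Tsallis entropies $\Delta_\alpha(p)=(1-\sum_ap_a^\alpha)/(\alpha-1)$, condition (a) holds exactly for $0<\alpha\le1$ (Appendix G). It fails for the sparsemax case $\alpha=2$ of Lee et al. (2018).

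Sparsity is not the criterion. Take $\Delta=-\sum_a\omega(p_a)$ with $\omega''(x)=1/(x\log(e/x))$. This regularizer is strongly concave, and its greedy policies have full support because $\omega'(0+)=-\infty$. It still fails (a), because $x\omega''(x)\to0$ as $x\to0$.

Pitis (2026, Section 4.1) obtains convergence of entropy-regularized SPI under generalized discounting, assuming that every stationary policy has discounted transition matrix of spectral radius below one. Theorem 1 needs no such transience. For $\gamma<1$, local quadratic convergence is due to Cen et al. (2022), Li et al. (2023) and Liu et al. (2024). The explicit region of Li et al. has radius $\frac{2(1-\gamma)}{3\gamma}\eta$, which shrinks to nothing as $\gamma\to1$.

### 2.3 Unbounded Initial Values

If $V_0$ is finite but unbounded, the limit can depend on $\pi_0$. For deterministic dynamics it can be written down, using the exponential linearization of Todorov (2006).

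**Theorem 2.** *Let $\gamma=1$ and $r\le0$, let the transitions be deterministic, and use the penalty $-\eta D_{\rm KL}(\cdot\|\bar\pi)$. Suppose $V_0$ is finite. Put $R=\sum_tr(s_t,a_t)$ and $F_0=\{V_0(s_n)\to0\}$. Then for all $s$,*
$$
\lim_kV_k(s)=\lim_k\mathcal T^kV_0(s)=\eta\log\mathbb E_s^{\bar\pi}\big[e^{R/\eta}\,\mathbf 1_{F_0}\big]. \tag{5}
$$

*Proof.* Finite-time expectations are finite sums here, so (2) applies to $U=V_k\le0$. By induction, every $V_k$ is finite and $V_{k+1}\ge V_k$. Hence $V_{k+1}\ge\mathcal T^{\pi_{k+1}}V_k=\mathcal TV_k$, and so $V_k\ge\mathcal T^kV_0$. Determinism gives
$$
e^{\mathcal T^kV_0(s)/\eta}=\mathbb E^{\bar\pi}_s\exp\frac1\eta\Big(\sum_{t<k}r(s_t,a_t)+V_0(s_k)\Big).
$$
By Fatou's lemma, $\liminf_k\mathcal T^kV_0(s)$ is at least the right side of (5).

For the other direction, Lemma 3(i) gives $\mathbb P_s^{\pi_k}(F_0)=1$. The chain rule for relative entropy and Jensen's inequality then give
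$$
V_k(s)=\mathbb E_s^{\pi_k}R-\eta D_{\rm KL}(\mathbb P^{\pi_k}_s\|\mathbb P^{\bar\pi}_s)\le\eta\log\mathbb E_s^{\bar\pi}\big[e^{R/\eta}\mathbf 1_{F_0}\big].\qquad∎
$$

The same bound applies to any policy under which $F_0$ is almost sure. Both algorithms therefore find the best value among those policies.

This value need not be $V^\star$. Let $\mathcal S=\mathbb Z$ and $r=0$. Let the prior step away from the origin with probability $2/3$, and symmetrically at the origin. Take for $\pi_0$ the prior conditioned on $s_n\to+\infty$. Then $V_0(s)=\eta\log\mathbb P_s^{\bar\pi}(s_n\to+\infty)$, and (5) equals $-\eta\log2$ at the origin, whereas $V^\star=0$. So boundedness cannot be dropped from Theorem 1.

Nor can determinism be dropped from Theorem 2. Take $\eta=1$ and a uniform prior on two actions. At state $n\ge0$, *quit* pays $-2^n-(3/2)^n$ and ends the episode. *Continue* pays $0$, leads to $n+1$ with probability $1/2$, and otherwise ends the episode. Let $\pi_0$ always quit. The function $W(n)=-2^n$ satisfies $V_0\le W$ and $\mathcal TW\le W$, so SQL from $V_0$ stays below $W$. But $\pi_1$ quits with probability at most $\sqrt2\exp(-(3/2)^n/4)$, so $V_1$ is bounded, and the two limits differ.

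### 2.4 Discounts Close to One

The modulus $\kappa$ also governs discounted problems. For $\gamma<1$ and $M>0$, let $N(\gamma,M)$ be the least $k$ such that $M_0\le M$ implies $M_k\le M/2$, in every run of every MDP with discount $\gamma$.

**Theorem 3.** *For any regularizer, put $K=M/\kappa((1-\gamma)M)$. Then*
$$
N(\gamma,M)\le8K+4,\qquad\text{and}\qquad N(\gamma,M)\ge\Big\lfloor\frac{K-400}{200\log(2eK)}\Big\rfloor\quad\text{if }K\ge400 .
$$
*The lower bound holds already for finite deterministic MDPs. In particular, for each $M$, $\sup_{\gamma<1}N(\gamma,M)$ is finite if and only if condition (a) holds.*

For fixed $M$ and $1<\alpha\le2$, the Tsallis entropy has $K\asymp(1-\gamma)^{-(1-1/\alpha)}$ as $\gamma\to1$ (Appendix G). Its horizon exponent is therefore exactly $1-1/\alpha$, compared with the exponent $1$ given by the contraction bound. We do not know whether the logarithmic gap in Theorem 3 can be closed in general.

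## A Proof of Lemma 1

Suppose $\Delta-c\mathcal H$ is concave and $q$ maximizes $J=\langle\cdot,Q\rangle+\Delta$. For $0<\theta<1$ and $m=(1-\theta)q+\theta p$,
$$
J(q)\ge J(m)\ge(1-\theta)J(q)+\theta J(p)+c\big[\mathcal H(m)-(1-\theta)\mathcal H(q)-\theta\mathcal H(p)\big].
$$
The bracket equals $\theta D_{\rm KL}(p\|m)+(1-\theta)D_{\rm KL}(q\|m)$. Hence $L(p,Q)=J(q)-J(p)\ge cD_{\rm KL}(p\|m)$. Let $\theta\to0$. The standard inequality $D_{\rm KL}\ge d$ then gives $\kappa_0\ge c$.

Conversely, let $c=\kappa_0/3>0$ and $\Gamma=\Delta-c\mathcal H$. Each $q$ with full support is greedy for some $Q$, namely minus a supergradient of $\Delta$ at $q$. Then
$$
\Gamma(p)=\text{(an affine function of }p)-L(p,Q)+cD_{\rm KL}(p\|q).
$$
As $p\to q$ we have $D_{\rm KL}(p\|q)=(2+o(1))\,d(p,q)$, while $L(p,Q)\ge3c\,d(p,q)$. So near each interior point, $\Gamma$ has an affine majorant that touches it at that point.

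Restrict $\Gamma$ to an interior segment and subtract its chord. Suppose the result has a negative minimum, and take the leftmost minimizer. The local affine majorant has a local minimum there, so it is constant. The function is then constant near that point, a contradiction. Thus $\Gamma$ is concave in the interior, and everywhere by continuity. ∎

## B Proof of Lemma 2

(i) Put $\theta_a=\sqrt{p_a}-\sqrt{q_a}$ and $y_a=z_a-w$, so that $p_a-q_a=\theta_a^2+2\theta_a\sqrt{q_a}$. Expanding both sides verifies
$$
\langle q,z^2\rangle-w^2=2w\langle p,y\rangle+\sum_a(\sqrt{q_a}\,y_a-2w\theta_a)^2-2w\sum_a\theta_a^2(z_a+w).
$$
Drop the middle sum and use $z_a+w\le2h$.

(ii) First let $F$ be determined by the history at time $n$. Given a history at time $t$, let $w_t$ be the probability of $F$ if $\sigma'$ is followed from then on. Let $z_a$ be the same probability when the next action is forced to be $a$. Then $w_t=\langle\sigma'_t,z\rangle$. Jensen's inequality and (i) with $h=1$ give
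$$
\mathbb E^\sigma[w_{t+1}^2\mid\text{history}]\ge\langle\sigma_t,z^2\rangle\ge w_t^2-4d(\sigma_t,\sigma_t').
$$
Sum over $t<n$, using $w_0=\mathbb P_s^{\sigma'}(F)$ and $w_n=\mathbf 1_F$. A general event can be approximated by such events in the measure $\mathbb P_s^\sigma+\mathbb P_s^{\sigma'}$.

(iii) Let $F=\{f(s_n)\to0\}$. By (ii), $\mathbb P_x^\pi(F^c)\le4\mathbb E_x^\pi\sum_td(\pi,\pi')(s_t)$ for every state $x$. Since $F$ is shift invariant, the Markov property gives
$$
\mathbb P_s^\pi(F^c)=\mathbb E_s^\pi\,\mathbb P^\pi_{s_n}(F^c)\le4\,\mathbb E_s^\pi\sum_{t\ge n}d(\pi,\pi')(s_t)\longrightarrow0.\qquad∎
$$

## C Proof of Lemma 3

If $V^\sigma(s)$ is finite, then $\mathbb E_s^\sigma\sum_t|g(s_t,\sigma_t)|<\infty$ by (1). Let $C_n$ be the conditional expectation of $\sum_{t\ge n}g(s_t,\sigma_t)$ given the history at time $n$. Lévy's martingale theorem, applied to the total sum, gives $C_n\to0$ almost surely. In particular $V_0$ vanishes along $\pi_0$.

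(i) Let $\rho_k=\mathcal TV_k-V_k$. Then $\rho_k=L(\pi_k,Q_{V_k})\ge\kappa_0\,d(\pi_k,\pi_{k+1})$. Iterating $V_k+\rho_k=\mathcal T^{\pi_{k+1}}V_k$ gives, under either hypothesis,
$$
\mathbb E_s^{\pi_{k+1}}\sum_{t<n}\rho_k(s_t)=\mathbb E_s^{\pi_{k+1}}\Big[\sum_{t<n}g(s_t,\pi_{k+1})+V_k(s_n)\Big]-V_k(s)\le2B-V_k(s).
$$
By Lemma 2(iii), whatever vanishes along $\pi_k$ also vanishes along $\pi_{k+1}$.

(ii) Let $\sigma$ have finite value at $s$, and put $\epsilon=V^\star(s)-V^\sigma(s)$ and $Y_n=V^\star(s_n)-C_n\ge0$. From $V^\star=\mathcal TV^\star$,
$$
Y_n=L\big(\sigma_n,Q_{V^\star}(s_n,\cdot)\big)+\mathbb E^\sigma[Y_{n+1}\mid\text{history}].
$$
This is an undiscounted form of the value-gap identity discussed by O'Donoghue (2022). It shows that $Y_n$ is a nonnegative supermartingale with $Y_0=\epsilon$, and that
$$
\kappa_0\,\mathbb E_s^\sigma\sum_td\big(\sigma_t,\pi^\star(\cdot|s_t)\big)\le\epsilon. \tag{6}
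$$
Under $\sigma$, the sequence $V^\star(s_n)$ therefore converges almost surely to a nonnegative limit of mean at most $\epsilon$.

For $\theta>0$ let $F=\{\limsup_n|V^\star(s_n)|>\theta\}$. Markov's inequality and Lemma 2(ii) give $\mathbb P_s^{\pi^\star}(F)^2\le\epsilon/\theta+4\epsilon/\kappa_0$. By the definition of $V^\star$, we can make $\epsilon$ arbitrarily small. So $V^\star$ vanishes along $\pi^\star$. The remaining claims follow from (6) with $\sigma=\pi_k$ and Lemma 2(iii). ∎

## D Proof of Proposition 1

Write $e=V^\star-V_k\in[0,M_k]$ and $\rho=\mathcal TV_k-V_k\ge0$. At a given state, let $p=\pi^\star$ and $q=\pi_{k+1}$. Expanding $V^\star=\mathcal T^{\pi^\star}(V_k+e)$ gives
$$
\rho=e-\gamma\langle p,Pe\rangle+L(p,Q_{V_k}). \tag{7}
$$
In each case we construct a function $\psi$ with
$$
0\le\psi\le e,\qquad\psi\le\rho+\gamma\langle q,P\psi\rangle. \tag{8}
$$
Then $U=V_k+\psi$ satisfies $U\le\mathcal T^{\pi_{k+1}}U$ and $U\le V^\star$. The remainder in (2) is zero if $\gamma<1$. If $\gamma=1$, either hypothesis forces $\kappa_0>0$, and the remainder is nonpositive by Lemma 3(ii). Hence $V^\star-V_{k+1}\le e-\psi$.

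(i) Put $\ell=M_k-h\ge0$, $w=(e-\ell)_+$, $z=\gamma Pw$ and $\psi=w^2/(2h)$. Both $w$ and $z$ take values in $[0,h]$, and $z\ge\gamma Pe-\gamma\ell$. At a state where $w>0$, equations (3) and (7) give
$$
\langle p,z\rangle-w-2h\,d(p,q)\ \ge\ \gamma\langle p,Pe\rangle-e+(1-\gamma)\ell-2h\,d(p,q)\ \ge\ -\rho.
$$
Lemma 2(i) yields $w^2\le2h\rho+\langle q,z^2\rangle$, which also holds where $w=0$. Since $z^2\le\gamma Pw^2$ by Cauchy–Schwarz, (8) follows. The map $x\mapsto x-(x-\ell)_+^2/(2h)$ is nondecreasing on $[0,M_k]$, so $e-\psi\le M_k-h/2$.

(ii) Put $b=h-M_k\ge0$, $w=e+b$, $z=\gamma Pe+b$ and $\psi=(e^2+2be)/(2h)$. Again $w$ and $z$ take values in $[0,h]$. Equations (3) and (7) give $\langle p,z\rangle-w-2h\,d(p,q)\ge-\rho$, so $w^2\le2h\rho+\langle q,z^2\rangle$.

Subtract $b^2$ and use $z^2-b^2\le2h\gamma P\psi$ to obtain the second inequality of (8). Finally, $e-\psi=e(2M_k-e)/(2h)$ lies in $[0,M_k^2/(2h)]$. ∎

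## E Proof of Proposition 2

Call $(p,Q,q)$ a *triple* if $q$ is greedy for $Q$, $\Phi(Q)=0$ and $p\ne q$. Since $Q$ may be shifted by a constant, the infimum in (3) can be taken over triples. For a triple write $L=L(p,Q)$, $d=d(p,q)$ and
$$
\zeta_a=\frac{\sqrt{p_a}-\sqrt{q_a}}{\sqrt{p_a}+\sqrt{q_a}},
$$
with $0/0=0$. Then
$$
|\zeta_a|\le1,\qquad\langle p-q,\zeta\rangle=d,\qquad\langle p,\zeta^2\rangle\le d,\qquad\langle q,\zeta^2\rangle\le d. \tag{9}
$$
For any real $\tau\ne0$, the number $b=\Phi(Q+\tau\zeta)/\tau$ satisfies
$$
|b|\le1,\qquad\Phi\big(Q+\tau(\zeta-b)\big)=0. \tag{10}
$$
A *terminal state of worth $v$* is a state where every action ends the episode and $\Phi(r(s,\cdot))=v$. All policies named below act greedily at terminal states.

**(i)** For $j\ge1$ let $\tau_j=2^{-j}/8$, and choose a triple $(p_j,Q_j,q_j)$ with $L_j\le\tau_jd_j/2$. Let $u_j=\tau_j(\zeta-b)$ as in (10), so that $\|u_j\|_\infty\le2\tau_j$. Since $0=\Phi(Q_j+u_j)\ge\langle p_j,u_j\rangle-L_j$, equation (9) gives
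$$
m_j:=-\langle q_j,u_j\rangle\ge\tau_jd_j/2>0,\qquad\langle q_j,u_j^2\rangle\le m_j^2+\tau_j^2d_j\le4\tau_jm_j. \tag{11}
$$

The states are the countably many points reachable from $1/4$ under the following rules. A point $y\ge3/4$ is terminal, of worth $y-1$. If $y<3/4$ and $2^{-j}\le y<2^{1-j}$, the reward vector is $Q_j+u_j$, and action $a$ leads to $y-u_j(a)$. As $|u_j(a)|\le\min(y/4,1/8)$, all states lie in $(0,7/8)$. Also $g\le0$.

Let $\pi_0$ play $q_j$ at such a state, and put $V(y)=y-1$. Then $Q_V(y,\cdot)=Q_j+V(y)$. So $\pi_0$ is greedy for $Q_V$ and $\mathcal T^{\pi_0}V=V$.

We show that $\pi_0$ ends the episode almost surely. For $|v|\le1/4$ we have $(1-v)^{-1}\le1+v+2v^2$. By (11) and $8\tau_j\le y$,
$$
\sum_a\frac{q_j(a)}{y-u_j(a)}\le\frac1y\Big(1-\frac{m_j}y+\frac{8\tau_jm_j}{y^2}\Big)\le\frac1y .
$$
So $1/y_t$ is a nonnegative supermartingale, and the chain ever falls below $\epsilon$ with probability at most $\epsilon/y_0$. On $[\epsilon,3/4)$ only finitely many $j$ occur. The bounded process $y_t$ thus has drift bounded away from zero there, and leaves that interval almost surely. Letting $\epsilon\to0$ proves termination.

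It follows that $V_0=V$, so $\pi_k=\pi_0$ is a run, with $V_k(1/4)=-3/4$. The policy that is greedy for the reward vectors earns $0$ at nonterminal states and at least $-1/4$ at terminal states. Hence $V^\star\ge-1/4$ and $\mathcal T^k0\ge-1/4$.

**(ii)** For $j\ge1$ choose a triple with $L_j\le2^{-j}d_j/(6j)$, and let $n_j=\lceil4j/d_j\rceil$. Then $n_jd_j\le6j$, so $n_jL_j\le2^{-j}$. Let $G_j\subseteq\mathcal A^{n_j}$ be the set where $p_j^{\otimes n_j}\ge q_j^{\otimes n_j}$. Since $\min(x,y)\le\sqrt{xy}$,
$$
q_j^{\otimes n_j}(G_j)+p_j^{\otimes n_j}(G_j^c)\le(1-d_j/2)^{n_j}\le e^{-2j}. \tag{12}
$$

Cut time into consecutive blocks of lengths $n_1,n_2,\dots$, and give each step of block $j$ the weight $L_j$. A state $s$ is the string of actions taken so far. Let $\beta(s)\in[0,1]$ be the total weight of all steps after the first $|s|$. A string that has just completed block $j$ with a word in $G_j$ is terminal, of worth $-1-\beta(s)$. At any other string the reward vector is $Q_j$, where $j$ is the block of the next step. Again $g\le0$.

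Let $\pi_0$ play $p_j$ in block $j$, earning $-L_j$ per step. By (12) it terminates almost surely from every state, so $V_0=-1-\beta$. This depends only on the length of the string. Hence $Q_{V_0}(s,\cdot)$ is $Q_j$ plus a constant at nonterminal states, and $\pi_1$ may be taken to play $q_j$.

That policy earns $0$ at nonterminal states. At the empty string, (12) and monotonicity give $V_k\ge V_1\ge-2\sum_je^{-2j}>-1/2$ for $k\ge1$. On the other hand, $V_0\le-1$ and $\mathcal T(-1)\le-1$, so $\mathcal T^kV_0\le-1$. ∎

## F Proof of Theorem 3

Put $\delta=(1-\gamma)M$.

**Upper bound.** Let $h=\min(M/4,\kappa(\delta)/8)$. If $M_k>M/2$, then $M_k-h\ge M/4$, and so
$$
\kappa\big((1-\gamma)(M_k-h)\big)\ge\kappa(\delta)/4\ge2h.
$$
By Proposition 1(i), the error drops by at least $h/2$. Hence $N\le\lceil M/h\rceil\le8K+4$.

**Lower bound.** We build a walk on which the optimal policy gains from a distant reward, while SPI propagates that gain by only $O(\log K)$ per iteration.

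*The steps.* Let $\tau=2\kappa(\delta)=2M/K$, and choose a triple with $L+\delta\le\tau d$. Applying (10) with multiplier $-\tau/4$ gives a vector $\xi=(\zeta-b)/4$ such that $\|\xi\|_\infty\le1/2$ and $\hat r=Q-\tau\xi$ has $\Phi(\hat r)=0$.

Since $0=\Phi(\hat r)\ge-\tau\langle q,\xi\rangle$, equation (9) gives
$$
\mu:=\langle p,\xi\rangle\ge d/4,\qquad\langle p,\xi^2\rangle\le\mu^2+d/16\le3\mu/4 .
$$
As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\langle p,\log(1+\xi)\rangle\ge\mu/4$. Round each $\log(1+\xi_a)$ down to a multiple $u_a$ of $1/n$. For large $n$ we have $|u_a|\le1$ and $\langle p,u\rangle\ge\mu/5$. Therefore
$$
e^{u_a}\le1+\xi_a,\qquad L(p,\hat r)+\delta=L+\delta+\tau\mu\le5\tau\mu\le25\tau\langle p,u\rangle. \tag{13}
$$

*The MDP.* Let $X=M/(25\tau)=K/50$. The states are the multiples of $1/n$ in $(-1,X)$. States $x\le0$ are terminal of worth $0$, and states $x\ge X-1$ are terminal of worth $M$. Elsewhere the reward vector is $\hat r$, and action $a$ leads to $x+u_a$. Let $\pi_0$ be greedy for the rewards. Then $0\le V_k\le V^\star\le M$ for all $k$.

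Let $\pi$ play $p$ at nonterminal states. By (13), the function $U(x)=Mx/X=25\tau x$ satisfies $U\le\mathcal T^\pi U$, because discounting lowers it by at most $\delta$ per step. So (2) gives
$$
V^\star(x)\ge Mx/X. \tag{14}
$$

*One iteration.* Let $f\le X-2$, and let $V$ and $\pi$ now satisfy $0\le V\le\mathcal T^\pi V$ and $V\le\tau/2$ on $\{x\le f+1\}$. We claim that
$$
V^\pi(x)\le2Me^{x-f}\qquad\text{for }x\le f. \tag{15}
$$
Let $W(x)=\tau e^{x-f}$. At a nonterminal state $x\le f$, put $\theta=e^{x-f}\le1$. By (13) and convexity,
$$
\mathcal TW(x)\le W(x)+\Phi(\hat r+\theta\tau\xi)=W(x)+\Phi\big((1-\theta)\hat r+\theta Q\big)\le W(x).
$$
The inequality $\mathcal TW\le W$ also holds at states of worth $0$. On $\{x\le f\}$ we therefore have $W-V\ge\gamma\langle\pi,P(W-V)\rangle$. We also have $V^\pi\le\gamma\langle\pi,PV^\pi\rangle$ there, since $g\le0$.

So $G=V^\pi-\frac{2M}\tau(W-V)$ satisfies $G\le\gamma\langle\pi,PG\rangle$ on $\{x\le f\}$. On $(f,f+1]$ we have $W-V\ge\tau/2$, so $G\le0$. Steps have length at most $1$ and $\gamma<1$, so $G$ has no positive maximum on $\{x\le f+1\}$. Together with $V\ge0$, this proves (15).

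*Conclusion.* Let $\lambda=\log(2eK)$. By (15), $V^\pi\le\tau/2$ on $\{x\le f-\lambda+1\}$. Apply this first to $(V,\pi,f)=(0,\pi_0,X-2)$, and then successively to the pairs $(V_k,\pi_{k+1})$. We obtain
$$
V_k\le\tau/2=M/K\quad\text{on }\{x\le f_k+1\},\qquad f_k=X-2-(k+1)\lambda .
$$
If $(k+1)\lambda\le(K-400)/200$, then $f_k\ge3X/4$. At a state in $[f_k,f_k+1]$, equation (14) then gives $V^\star-V_k\ge3M/4-M/K>M/2$. Hence $N\ge k+1$, which is the stated bound.

Finally, $\kappa((1-\gamma)M)\downarrow\kappa_0$ as $\gamma\uparrow1$. So $K$ is bounded in $\gamma$ exactly when $\kappa_0>0$, and the last assertion follows from Lemma 1. ∎

## G The Tsallis Entropies

The function $x^\alpha/(\alpha-1)$ has second derivative $\alpha x^{\alpha-2}$. For $0<\alpha<1$ this is at least $\alpha/x$ on $(0,1]$, so $\Delta_\alpha-\alpha\mathcal H$ is concave. The case $\alpha=1$ is $\mathcal H$ itself.

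For $\alpha>1$, the vertex $q=(1,0,\dots,0)$ is greedy for $Q=-\frac\alpha{\alpha-1}(0,1,\dots,1)$. For $p=(1-\epsilon,\epsilon,0,\dots,0)$ we have $d(p,q)\ge\epsilon$ and
$$
L(p,Q)=\frac{(1-\epsilon)^\alpha-1+\alpha\epsilon+\epsilon^\alpha}{\alpha-1}=O(\epsilon^{\min(\alpha,2)}).
$$
Hence $\kappa_0=0$. For $\alpha\le2$ and $0<\delta\le1$, taking $\epsilon=\delta^{1/\alpha}$ gives $\kappa(\delta)=O(\delta^{1-1/\alpha})$.

For the reverse bound, let $1<\alpha\le2$ and let $q$ be greedy for any $Q$. First-order optimality, Taylor's theorem and Jensen's inequality give
$$
L(p,Q)\ge\frac\alpha2\sum_{a:\,p_a\ne q_a}\max(p_a,q_a)^{\alpha-2}(p_a-q_a)^2\ge\frac\alpha2\sum_a|\sqrt{p_a}-\sqrt{q_a}|^{2\alpha}\ge C\,d(p,q)^\alpha,
$$
where $C=\frac\alpha2|\mathcal A|^{1-\alpha}$. Since $Cd^\alpha+\delta\ge C^{1/\alpha}d\,\delta^{1-1/\alpha}$, we conclude that $\kappa(\delta)\asymp\delta^{1-1/\alpha}$ for $0<\delta\le1$, with constants depending only on $\alpha$ and $|\mathcal A|$. ∎
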